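# The exact cost of reward-independent generalization in projective simulation

Claude

*Autonomous unpublished manuscript*

## Abstract

A projective simulation agent generalizes by means of wildcard clips, and a percept with $K$ categories can match $2^K$ of them. We determine how many are needed. Suppose that percepts are independent and identically distributed, and that $s$ wildcard rules specify an optimal action wherever the action matters. The agent acts by a single random walk on $M$ clips, selected from $T$ candidates that were created without reference to the rewards. For $s\to\infty$ and $(Ks)^{\omega(1)}\le M\le\sqrt T\le 2^{o(K)}$, we prove that there is a sharp threshold at

$$\log_2M\cdot\log_2(T/M)=K\ln s .$$

Above it, every percept distribution admits candidates with which every such task is learned from noisy rewards. Below it, for a distribution with never-repeating colors, every set of candidates fails on some task, however the clips are selected and weighted. For $\ln s=o(K)$, the worst-case number of candidates needed is therefore $4^{(1+o(1))\sqrt{K\ln s}}$. When $\ln M=o(\sqrt K)$ and there are at most $M$ actions, an explicit agent that compares percepts and deletes unhelpful clips attains the threshold, with $T$ counting its time steps.

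## Introduction

A physician never meets the same patient twice. Each case comes with hundreds of findings, many of them correlated, and the right treatment may depend on a long combination of them. The physician can neither remember every combination nor try each one out. Past cases must suggest a limited number of combinations, and experience must decide which to retain.

An agent in this position should (a) cope with rules that involve any number of categories, (b) make no assumption on how the categories are correlated or how many values they take, (c) retain few abstractions, and (d) examine few abstractions. This paper asks how far (c) and (d) can be met without giving up (a) and (b).

The question comes from projective simulation (PS) [1], in which an action is chosen by a random walk through a network of memory units called clips. Melnikov, Makmal, Dunjko and Briegel [2] equipped PS with *wildcard clips*, formed by comparing percepts and writing $\#$ wherever they differ. Their agent learns even when one category, the color, never repeats, but its network can grow exponentially with the number $K$ of categories. They argued that an exponential generalization space is necessary for full generality. They also asked for a way to control it within PS, and proposed deleting clips. They report a proof of principle for deletion [3] and leave its analysis open. The later convergence theorem of Boyajian *et al.* [4] concerns two-layer networks without generalization.

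Learning wildcard rules is related to learning formulas in disjunctive normal form. With binary categories and noiseless labels, polynomial-size formulas can be learned in time $2^{\tilde O(\sqrt K)}$ by hypotheses built from conjunctions [5–7], and in time $2^{\tilde O(K^{1/3})}$ by polynomial threshold functions [8]. These algorithms process labelled examples freely. They do not determine the resources of a clip network, and we claim no improvement on the best running time for that problem.

The closest mathematical work concerns disjoint sets. A square root in the exponent goes back to Babai, Frankl and Simon [9], and its dependence on mutual information was found by Bottesch, Gavinsky and Klauck [10]. Hunter, Milojević, Sudakov and Tomon [11, 12] showed that two families of subsets of $[K]$ with a fraction $\varepsilon$ of disjoint pairs contain cross-disjoint subfamilies of relative size $2^{-O(\sqrt{K\log(1/\varepsilon)})}$. Their argument, which builds on Alon and Frankl [13], already gives the order of magnitude of the exponent in our covering step.

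We find the exact relation between the number of clips retained and the number available, when creation is independent of rewards and an action takes one walk. Both conditions hold for the basic mechanism of Ref. [2]. The upper bound decides one category at a time whether to write $\#$, and charges the cost to the mutual information between percept and rule. The lower bound applies to arbitrarily weighted networks, including those that use wrong generalizations and override them with others. We also give an explicit deletion mechanism that attains the bound for small memories.

## Results

We first specify the model and state the two main theorems. A simple example then shows that the original mechanism can be exponentially slow. The last three parts construct a sufficient generalization space, show how an agent learns with it, and prove that no smaller space will do.

### The PS model

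Percepts are tuples $x=(x_1,\dots,x_K)$, drawn independently from a distribution $D$. Each category takes values in a Borel subset of $\mathbb R$, finite or not, and values are only ever tested for equality. The agent chooses one of $n$ actions and sees only the reward $\lambda\in[0,1]$ of that action. Given the percept $x$ and the action $a$, the reward is drawn afresh with mean $r(x,a)$.

A *pattern*, or wildcard clip, is a tuple in which some entries are replaced by $\#$. We identify it with the set of percepts that match it. The *comparison* $c\wedge c'$ keeps the entries on which $c$ and $c'$ agree and has $\#$ elsewhere.

A *rule* is a pattern throughout which one and the same action is optimal. An environment is an *$s$-rule environment* if there are at most $s$ rules outside whose union all actions have the same mean reward. Rules may overlap and may fix any number of categories, and no gap between rewards is assumed. The *regret* of a policy $\pi$ is $\mathbb E\,\Delta(x)$, where

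$$\Delta(x)=\max_a r(x,a)-\sum_a\pi(a|x)\,r(x,a).$$

A new percept hops to a stored clip that it matches. The rest of the walk depends only on the clip entered. A stored network therefore has the policy

$$\pi(a|x)=\frac{\sum_{c\ni x}h_c\,\sigma_c(a)}{\sum_{c\ni x}h_c},\tag{1}$$

where $h_c>0$ is the weight for entering $c$, and $\sigma_c$ is the distribution of the action reached from $c$. The full wildcard clip is always available, and it accounts for direct edges to actions. In Ref. [2] the edges leaving a new percept have equal weights. We allow any $h_c$ and any $\sigma_c$.

A *priority list* orders its clips, attaches an action to each, and follows the first clip that matches. It is the zero-temperature limit of a softmax first hop. Conversely, Eq. (1) is a mixture of priority lists on the same clips. To see this, order the clips by independent exponential variables of rates $h_c$, and draw their actions from $\sigma_c$. A lower bound on the regret of all lists thus applies to all networks.

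Information is measured in nats, and $H_2$ denotes binary entropy in bits. We will use

$$\ln\frac1w\,\ln\frac1{1-w}\le(\ln2)^2,\qquad 0<w<1.\tag{2}$$

Indeed, the left side is symmetric about $1/2$, and its derivative has the sign of $(1-w)\ln(1-w)-w\ln w$. This function is concave on $[0,1/2]$ and vanishes at both ends.

### Generalization within PS with a bounded memory

A *generalization space* is a set $\mathcal G$ of patterns that may depend on $D$ but not on the rewards. The agent may use rewards in any way to select clips from $\mathcal G$ and to weight them.

**Theorem 1.** *Let $K,s\to\infty$. Suppose that $T\ge M^2$, $\ln(Ks)=o(\ln M)$, $\ln T=o(K)$, and*

$$\frac{\log_2M\cdot\log_2(T/M)}{K\ln s}\longrightarrow\kappa\in(0,\infty).\tag{3}$$

*(a) If $\kappa>1$, every $D$ has a generalization space $\mathcal G$ of size at most $T$ with the following property. In every $s$-rule environment with percept distribution $D$, an agent that draws its clips from $\mathcal G$ and never holds more than $M$ learns a policy of regret $o(1)$, with probability $1-o(1)$. It takes $O(nTM^3\ln^2(nT))$ steps.*

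*(b) If $\kappa<1$, there is a $D$ such that every $\mathcal G$ of size at most $T$ fails in two ways. In some $s$-rule environment with $s$ actions, every network of $M$ clips from $\mathcal G$ has regret $1-o(1)$. In some $s$-rule environment with two actions, every such network has regret at least $c(\kappa)>0$ for large $K$. If $T=M^2$, both statements hold even for networks that use all of $\mathcal G$.*

Taking $T=M^2$ shows that, for $s\to\infty$ and $\ln s=o(K)$, the smallest sufficient generalization space has worst-case size

$$4^{(1+o(1))\sqrt{K\ln s}}.$$

So rules of unrestricted length do not require a space exponential in $K$.

The space in part (a) comes from a minimax argument. The next theorem concerns an explicit agent, the *comparison agent*, defined below. It does not know $D$. It forms each candidate by comparing a prescribed number of consecutive percepts, and deletes the candidate unless it improves the reward in a trial.

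**Theorem 2.** *In every $s$-rule environment, the comparison agent can be tuned to achieve each of the following.*

*(a) Under the assumptions of Theorem 1(a), with $\ln M=o(\sqrt K)$ and $n\le M$, it holds at most $M$ clips and stops within $T$ steps. Its final regret is $o(1)$ with probability $1-o(1)$.*

*(b) For $0<\varepsilon\le1/3$, it reaches regret at most $s\varepsilon$, with probability at least $1-\varepsilon$, within $\mathrm{poly}(n,1/\varepsilon)\exp\big(O(\sqrt{K\ln(1/\varepsilon)})\big)$ steps.*

*(c) If the categories are independent and no value has probability above $1/2$, it achieves the guarantee of (b) with at most $16/\varepsilon$ clips and $\mathrm{poly}(n)\,(K/\varepsilon)^{O(\ln(1/\varepsilon))}$ steps.*

The proof of Theorem 1(b) also applies, in expectation, to random spaces created independently of the rewards. Theorem 2(a) is therefore optimal, including the constant in the exponent, among agents with policies of the form (1) that create at most one such candidate per step.

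### Analytic results

#### A simple example

Let a percept consist of $K$ independent uniform bits and a color that never repeats. There are two actions, and the agent is rewarded for copying the first bit, the arrow. This is the neverending-color scenario with many categories. The infinite-time success probability given in Ref. [2] increases with $K$ toward $3/4$.

The agent of Ref. [2] compares each new percept with all existing clips. It connects each clip to the actions and to all more general clips. Every edge has weight $1$ until it is first traversed.

**Proposition 3.** *For $0<\delta<1/2$, this agent, acting by a single walk, succeeds at step $t$ with probability at most*

$$\frac12+\sqrt{\frac{H_2(\delta)+\delta+2/K}{2}}+t(K+1)2^{-\delta K}.$$

*Any constant advantage over guessing thus takes $2^{\Omega(K)}$ steps, whatever the reward size and damping.*

*Proof.* Let $\mathcal H$ be the sequence of earlier percepts and $x$ the current one. Call a wildcard clip *old* if it existed before $x$ arrived. By induction, the old clips are exactly the comparisons of two or more earlier percepts.

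Suppose an old clip $c'$ matches $x$. If $c$ is an earlier clip and $x\wedge c$ is more general than $c'$, then $x\wedge c=c'\wedge c$, which is old. So a walk that has entered an old clip meets no new clip afterwards.

Consider the walk from $x$ with all weights equal. Let $c^*$ be the first old clip it visits that fixes at most $\delta K$ categories, or its final action if there is no such clip. The real walk can be coupled to this one up to $c^*$, unless $x$ matches a previously visited wildcard clip that fixes more than $\delta K$ categories. At most $t(K+1)$ wildcard clips have been visited, and $x$ is independent of them. This gives the last term of the bound.

Now continue from $c^*$ with the real weights. Given $(\mathcal H,c^*)$, the resulting action is independent of $x$. There are at most $2+2^{(H_2(\delta)+\delta)K}$ possible values of $c^*$. Since the bits of $x$ are independent,

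$$\sum_{i=1}^K I(x_i;c^*\mid\mathcal H)\le(H_2(\delta)+\delta)K+2 .$$

The law of $(\mathcal H,x,c^*)$ is invariant under permutations of the bits, so all terms are equal. By Pinsker's inequality, a guess of $x_1$ based on $(\mathcal H,c^*)$ is correct with probability at most $\frac12+\sqrt{I(x_1;c^*\mid\mathcal H)/2}$. ∎

This environment has two rules. By Theorem 2(c), the comparison agent reaches any fixed accuracy in it with $O(1)$ clips and $K^{O(1)}$ steps.

#### Analytical analysis: a sufficient generalization space

Fix a reference percept $y$. Describe a percept $x$ by the set $A=\{i:x_i\ne y_i\}$, and a pattern containing $y$ by its set $B$ of fixed categories. Then $x$ matches the pattern exactly when $A\cap B=\emptyset$.

Let $y^W$ be $y$ with wildcards on $W$. This clip matches $x$ if $A\subseteq W$, and it lies inside the pattern if $W\cap B=\emptyset$. We therefore need sets $W$ that separate $A$ from $B$.

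In this part, $K\ge2$, $L,u>0$ and $0<\delta<1/5$. Put

$$\xi=\frac{K(\ln2)^2}{u},\qquad\alpha=4e^{(1+4\delta)\xi},\qquad\beta=16e^{(1+\delta)uL},$$

and assume that $\xi\ge8\delta^{-4}\ln K$. The factor $\alpha$ will govern $M$, and $\beta$ will govern $T/M$.

**Lemma 4.** *Let $A,B$ be disjoint random subsets of $[K]$ with $I(A;B)\le L$. There are a random word $Z\in\{0,1,*\}^K$, generated from $(A,B)$, and probability distributions $P$ and $(P_B)_{B\subseteq[K]}$ on words, with the following properties. The set $W(Z)=\{i:Z_i\neq0\}$ always contains $A$ and avoids $B$. With probability at least $\delta/4$,*

$$\Pr(Z\mid A,B)\le\alpha P_B(Z)\quad\text{and}\quad P_B(Z)\le\beta P(Z).\tag{4}$$

*Proof.* We generate $Z$ letter by letter. Set

$$p_i=\Pr(i\in A\mid Z_{<i}),\qquad b_i=\Pr(i\in B\mid Z_{<i}),\qquad 1-w_i=(1-1/K)(1-p_i)^u .$$

After a prefix of probability zero, take $w_i=1/2$. Let $\theta=\delta/\ln K$. Since $w_i\ge1/K$, we have $\theta\ln(1/w_i)\le\delta$. The letter $Z_i$ is chosen as follows.

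- If $i\in B$, it is $0$.
- If $i\in A$, it is $*$ with probability $\theta\ln(1/w_i)$, and $1$ otherwise.
- In the remaining case, it is $1$ with probability $w_i$, and $0$ otherwise.

Under $P$, the next letter is $*$, $1$ or $0$ with probabilities $1/K$, $(1-1/K)w_i$ and $(1-1/K)(1-w_i)$. The distribution $P_B$ is the same, except that it writes $0$ whenever $i\in B$.

Let $N$ be the number of stars, and put

$$X=\sum_{i\in A}\ln\frac1{w_i},\qquad Y=u\sum_{i\in B}\ln\frac1{1-p_i}.$$

Comparing letter by letter, and using $(1-1/K)^{-K}\le4$, gives

$$\Pr(Z\mid A,B)\le4K^Ne^{X}P_B(Z),\qquad P_B(Z)\le16e^{Y}P(Z).\tag{5}$$

*Bound on $Y$.* Condition on a value of $Z_{<i}$, and let $A_i,B_i$ be the indicators of $i\in A$ and $i\in B$. The letter $Z_i$ depends on $(A,B)$ only through $(A_i,B_i)$. Hence

$$\begin{aligned}I(A;B)-I(A;B\mid Z_i)&=I(A;Z_i)+I(B;Z_i)-I(A,B;Z_i)\\&\ge I(A_i;Z_i)+I(B_i;Z_i)-I(A_i,B_i;Z_i)\\&=I(A_i;B_i)-I(A_i;B_i\mid Z_i).\end{aligned}$$

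The last term vanishes, because $Z_i=0$ forces $A_i=0$ and $Z_i\ne0$ forces $B_i=0$. (Thus $Z_i$ is a common variable in the sense of Wyner [14].)

Next, $I(A_i;B_i)$ is the average relative entropy of the law of $A_i$ given $B_i$ from the law of $A_i$. The case $B_i=1$, which forces $A_i=0$, alone contributes $b_i\ln\frac1{1-p_i}$. Averaging over prefixes and telescoping gives

$$\mathbb EY=u\sum_i\mathbb E\Big[b_i\ln\frac1{1-p_i}\Big]\le u\,I(A;B)\le uL .$$

By Markov's inequality, $Y\le(1+\delta)uL$ with probability at least $\delta/2$.

*Bound on $X$ and $N$.* Since $up_i\le\ln\frac1{1-w_i}$, Eq. (2) shows that, always,

$$V:=\sum_ip_i\ln(1/w_i)\le\xi .$$

Also $\mathbb EX=\mathbb EV$. The stars serve to transfer the pointwise bound on $V$ to $X$.

The difference $N-\theta V$ is a sum of martingale increments for the filtration generated by $Z$. The difference $N-\theta X$ is such a sum for the filtration that also contains $(A,B)$ from the start. Each has variance at most $\theta\xi$. By Chebyshev's inequality, each exceeds $\delta\theta\xi$ in absolute value with probability at most $1/(\delta^2\theta\xi)\le\delta/8$.

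Outside these two events, $N\le(1+\delta)\theta\xi$ and $X\le(1+2\delta)\xi$, so $K^Ne^X\le e^{(1+4\delta)\xi}$. With the bound on $Y$ and Eq. (5), this gives Eq. (4) with probability at least $\delta/2-\delta/4$. ∎

**Lemma 5.** *Put $\varepsilon=e^{-L}$, $\rho=\delta/(8\alpha)$ and $v=\rho/\beta$. Every $D$ has a generalization space $\mathcal G$ with*

$$|\mathcal G|\le\lceil(K+L)/\varepsilon\rceil\,\lceil(K+L)/v\rceil$$

*such that every pattern is covered, up to $D$-mass $\varepsilon$, by at most $M_0=L/\rho+1$ clips of $\mathcal G$ contained in it.*

*Proof.* Patterns with the same fixed categories are disjoint, so at most $2^K/\varepsilon$ patterns have mass at least $\varepsilon$. Lighter patterns need no covering. By a union bound over random percepts, some set of $\lceil(K+L)/\varepsilon\rceil$ reference percepts meets all the heavier ones. It suffices to treat the patterns that contain one reference percept $y$. Let $\mu$ be the corresponding law of $A$.

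Consider a finite zero-sum game. One player picks $W$. The other picks $B$ together with a family $G$ of sets disjoint from $B$, with $\mu(G)\ge\varepsilon$. Write $\nu_G(W)=\mu(A\subseteq W\mid G)$. The first player receives

$$\varphi(W;B,G)=\nu_G(W)\,\mathbf 1\big[W\cap B=\emptyset,\ \nu_G(W)\ge\rho\big].$$

Take any random choice of $(B,G)$, and draw $A$ from $\mu(\cdot\mid G)$. Then

$$I(A;B)\le I(A;B,G)\le\mathbb E\ln\frac1{\mu(G)}\le L,$$

so Lemma 4 applies.

Given $(B,G)$, consider the probability that $Z=z$ and Eq. (4) holds. It is zero unless $W(z)\cap B=\emptyset$. Summing over $A\subseteq W(z)$ bounds it both by $\alpha P_B(z)\nu_G(W(z))$ and by $\alpha\beta P(z)\nu_G(W(z))$. Use the first bound when $\nu_G(W(z))<\rho$, and the second otherwise. This yields

$$\delta/4\le\alpha\rho+\alpha\beta\;\mathbb E_{B,G}\,\mathbb E_{z\sim P}\,\varphi(W(z);B,G).$$

The expected payoff is thus at least $v$. By the minimax theorem, one distribution of $W$ achieves expected payoff at least $v$ against every $(B,G)$.

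Draw $W_1,\dots,W_\tau$ independently from that distribution, where $\tau=\lceil(K+L)/v\rceil$. Fix $B$, and let $G_0$ consist of all sets disjoint from $B$. If $\mu(G_{t-1})\ge\varepsilon$ and $\varphi(W_t;B,G_{t-1})>0$, keep $W_t$ and form $G_t$ by removing its subsets from $G_{t-1}$. Otherwise set $G_t=G_{t-1}$.

Each kept set multiplies the remaining mass by $1-\varphi\le1-\rho$, so at most $M_0$ sets are kept. Moreover, by induction,

$$\mathbb E\big[\mu(G_t)\mathbf 1[\mu(G_t)\ge\varepsilon]\big]\le(1-v)^t .$$

Thus $\Pr(\mu(G_\tau)\ge\varepsilon)\le e^{L-v\tau}<2^{-K}$, and some outcome of the draws works for every $B$. We put its clips $y^{W_1},\dots,y^{W_\tau}$ into $\mathcal G$. ∎

#### Analytical analysis: learning time

The agent must now find useful clips from rewards alone. Call a source of independent, identically distributed random clips *$(\varepsilon,\eta,q)$-effective* if the following holds. For every pattern $c^*$ and every measurable $0\le g\le\mathbf 1_{c^*}$ with $\mathbb E_Dg\ge\varepsilon$, a clip $c$ from the source satisfies

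$$c\subseteq c^*\quad\text{and}\quad\mathbb E_D[g\mathbf 1_c]\ge\eta$$

with probability at least $q$. We assume $\eta\le\varepsilon\le1/2$, and set

$$J=\Big\lceil\frac{2n}q\ln\frac6{\eta\varepsilon}\Big\rceil,\qquad\Lambda=\frac{3J}\eta,\qquad\ell=\Big\lceil\frac{128}{\eta^2}\ln\frac{2\Lambda}\varepsilon\Big\rceil .$$

The agent holds a priority list, initially just the full wildcard clip with an arbitrary action. Each round has three stages.

1. *Creation.* Draw a clip from the source, attach a uniformly random action, and set its trial value to $h=0$.
2. *Trial.* In each of $\ell$ steps, a fair coin switches the new clip on, with top priority, or off. The reward is added to $h$ if the clip is on, and subtracted if it is off.
3. *Deletion.* Keep the clip at the top of the list if $h\ge3\ell\eta/8$. Otherwise delete it.

The agent stops after $J$ consecutive deletions, or once it has kept more than $2/\eta$ clips. This update rule differs from that of Ref. [2]. Prepending any improving rule to a list is a device from multi-group learning [15, 16].

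**Lemma 6.** *With an $(\varepsilon,\eta,q)$-effective source, the agent holds at most $4/\eta$ clips and stops within $\Lambda$ rounds. Its trials take $O\big(nq^{-1}\eta^{-3}\ln^2\frac n{q\eta}\big)$ steps in total. In an $s$-rule environment, its final regret is at most $s\varepsilon$ with probability at least $1-\varepsilon$.*

*Proof.* At most $2/\eta+1\le3/\eta$ lists are in force during the rounds, each for at most $J$ rounds. This gives the resource bounds.

Define the *gain* of a candidate as the increase in expected reward when it is switched on. The mean of $h$ is $\ell/2$ times the gain. By Hoeffding's inequality, a candidate of gain at most $\eta/2$ is kept with probability at most $e^{-\ell\eta^2/128}\le\varepsilon/(2\Lambda)$. The same bound holds for deleting a candidate of gain at least $\eta$.

So with probability at least $1-\varepsilon/2$, every kept clip gains more than $\eta/2$. Expected rewards lie in $[0,1]$, so the agent then stops because of $J$ consecutive deletions.

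Suppose the current list has regret above $s\varepsilon$. Then some rule $c^*$ has $\mathbb E[\Delta\mathbf 1_{c^*}]>\varepsilon$. A clip $c\subseteq c^*$ carrying the action of that rule has gain exactly $\mathbb E[\Delta\mathbf 1_c]$. Applying effectiveness to $g=\Delta\mathbf 1_{c^*}$ shows that each round keeps a clip with probability at least $q/(2n)$. Hence $J$ consecutive deletions have probability at most $\eta\varepsilon/6$. A union bound over the at most $3/\eta$ lists completes the proof. ∎

*Proof of Theorem 1(a).* Fix $\delta<1/5$ with $1+\delta<\kappa(1-5\delta)$. Take $\varepsilon=1/(s\ln s)$, so that $L\sim\ln s$. Choose $u$ so that $\xi=(1-5\delta)\ln M$. The assumption on $\xi$ then holds for large $K$, and $\alpha\le4M^{1-\delta}$. By Eq. (3),

$$uL=\frac{K(\ln2)^2L}{(1-5\delta)\ln M}=\frac{1+o(1)}{\kappa(1-5\delta)}\,\ln\frac TM,$$

so $\beta\le T/M$ for large $K$.

The quantities $K$, $L$ and $1/\varepsilon$ are all $M^{o(1)}$. Lemma 5 therefore gives $|\mathcal G|\le T$ and $4M_0/\varepsilon\le M$. If $0\le g\le\mathbf 1_{c^*}$ has mean at least $2\varepsilon$, one of the clips covering $c^*$ carries at least $\varepsilon/M_0$ of that mean. A uniform draw from $\mathcal G$ is thus $(2\varepsilon,\varepsilon/M_0,1/T)$-effective. Lemma 6 gives the stated resources and regret at most $2/\ln s$. ∎

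The *comparison agent* is the agent above with the source

$$c=x^{(0)}\wedge\dots\wedge x^{(m)},$$

formed from $m+1$ fresh percepts. Only the running comparison needs to be stored. Intersecting random examples is also the basis of random intersection trees [17].

**Lemma 7.** *Let $x^{(0)},\dots,x^{(m)}$ be independent with law $\nu$, and let $c$ be their comparison. Then $\mathbb E\,\nu(c)\ge F$ in each of the following cases.*

*(i) $1\le m\le K$ and $F=2^{-K/m-2}$.*

*(ii) $3\sqrt K\le m\le K$ and $F=\frac12\exp\big(-K(\ln2)^2/(m-2\sqrt K)\big)$.*

*(iii) $D$ is as in Theorem 2(c), $\nu\le D/\varepsilon$, $m\ge12\ln(1/\varepsilon)+4\ln(4K)$, and $F=1/2$.*

*Proof.* Condition on $x^{(0)}$ and use it as the reference percept. The conditional mean of $\nu(c)$ is

$$\Pr\big(A\subseteq A^{(1)}\cup\dots\cup A^{(m)}\big)$$

for independent, identically distributed subsets of $[K]$. Put $p_i=\Pr(i\in A)$.

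(i) Lemma 1.11 of Ref. [11] states that this probability is at least $2^{-K/m-2}$, for every distribution on subsets of $[K]$ and every $1\le m\le K$.

(ii) We adapt the correlation argument that Mézard and Toninelli used for group testing [18], where the constant $(\ln2)^2$ also appears. Put $u=m-2\sqrt K$, so that $\sqrt K\le u\le K$. Replace $m$ by a Poisson variable of mean $u$.

The numbers of times that the various subsets are drawn are now independent. The event that the union contains $i$ is increasing in these numbers, and has probability $1-e^{-up_i}$. By Harris's inequality, Jensen's inequality and Eq. (2), the covering probability is at least

$$\mathbb E\prod_{i\in A}(1-e^{-up_i})\ge\exp\Big(\sum_ip_i\ln(1-e^{-up_i})\Big)\ge e^{-K(\ln2)^2/u}.$$

By Bernstein's inequality, the Poisson variable exceeds $m$ with probability at most

$$\exp\Big(-\frac{4K}{2u+4\sqrt K/3}\Big)\le e^{-1.2K/u}\le\tfrac12e^{-K(\ln2)^2/u}.$$

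The covering probability is nondecreasing in the number of sets, so subtracting the two bounds proves (ii).

(iii) Put $L=\ln(1/\varepsilon)$. The relative entropy of $\nu$ from $D$ is at most $L$. Since $D$ is a product, the relative entropies of the marginals sum to at most $L$. If $p_i<1/4$, the $i$th marginals are at total variation distance above $1/4$, and they contribute more than $1/8$ by Pinsker's inequality. There are therefore at most $8L$ such $i$. Covering fails with probability at most

$$\sum_ip_i(1-p_i)^m\le\frac{8L}{em}+K(3/4)^m\le\frac12 .\qquad∎$$

*Proof of Theorem 2.* Let $g$ be as in the definition of effectiveness, and let $\nu$ have density $g/\mathbb E_Dg$ with respect to $D$. Then $D\ge\varepsilon\nu$. If the $m+1$ percepts are drawn from $\nu$, their comparison lies inside $c^*$. By Lemma 7, it has $\nu(c)\ge F/2$ with probability at least $F/2$. The comparison source is therefore

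$$\big(\varepsilon,\ \varepsilon F/2,\ \varepsilon^{m+1}F/2\big)\text{-effective}.$$

By Lemma 6, the agent holds at most $8/(\varepsilon F)$ clips and takes $\varepsilon^{-m}\,\mathrm{poly}(m,n,1/\varepsilon,1/F)$ steps.

For (b), use case (i) with $m=\lceil\sqrt{K/\ln(1/\varepsilon)}\rceil$. For (c), use case (iii) with the smallest admissible $m$.

For (a), fix $\delta>0$ with $\kappa(1-\delta)>1$. Take $\varepsilon=1/(s\ln s)$ and

$$m=\Big\lceil2\sqrt K+\frac{K(\ln2)^2}{(1-\delta)\ln M}\Big\rceil .$$

The second term dominates, because $\ln M=o(\sqrt K)$. Case (ii) gives $1/F\le2M^{1-\delta}$, so at most $M$ clips are held. The logarithm of the number of steps is at most

$$\frac{1+o(1)}{\kappa(1-\delta)}\ln\frac TM+O(\ln M).$$

In this range, Eq. (3) implies $\ln M=o(\ln T)$. The expression is therefore below $\ln T$ for large $K$. ∎

#### Analytical analysis: no smaller space suffices

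We now let the never-repeating colors appear in a random set of categories.

*Proof of Theorem 1(b).* Fix $0<\delta<1$ with $\kappa'=\kappa/(1-\delta)^2<1$. Fix $0<\theta<1/2$ with $\theta+H_2(\theta)<\delta/2$. Set

$$d=\Big\lceil\frac{\log_2M}{1-\delta}\Big\rceil,\qquad k=\Big\lceil\frac{\log_2(T/M)}{1-\delta}\Big\rceil,\qquad L=\frac{dk}K .$$

Then $d\le k=o(K)$, $\ln s=o(d)$, and $L\sim\kappa'\ln s\to\infty$.

To draw a percept, choose a uniform $d$-element set $A\subseteq[K]$. Put $x_i=0$ outside $A$, and draw $x_i$ uniformly from $(0,1)$ for $i\in A$. A clip that fixes a nonzero value has mass zero and can be ignored. Every other clip is determined by its wildcard set $W$, and matches exactly when $A\subseteq W$. Its mass is at most $w^d$, where $w=|W|/K$.

Choose independent uniform $k$-element sets $B_1,\dots,B_s$. Pattern $j$ fixes zeros on $B_j$, so it matches when $A\cap B_j=\emptyset$. A given set of size $b$ is disjoint from $B_j$ with probability

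$$f_b=\binom{K-k}{b}\Big/\binom Kb .$$

Both $f_d$ and $f_{d-1}$ are $e^{-(1+o(1))L}=s^{-\kappa'+o(1)}$.

We bound the expected regret of the best priority list, chosen with knowledge of the $B_j$. Some realization of the $B_j$ is then at least as bad as the average.

*Step 1: removing exceptional clips.* Call $W$ *exceptional* if $|W\cap B_j|<\theta k$ for some $j$. List the elements of $B_j$ in random order, and take a union bound over the positions that fall in $W$. This shows that $W$ is exceptional with probability at most

$$s\,2^{H_2(\theta)k}(1-w)^{(1-\theta)k}.$$

If $w\ge1/2$, or if $d=k$, then

$$w^d(1-w)^k=\big(w(1-w)\big)^d(1-w)^{k-d}\le2^{-(d+k)} .$$

Also $w^d\le w^{(1-\theta)d}$ and $T\le2^{(1-\delta)(d+k)}$. The exceptional clips of $\mathcal G$ with $w\ge1/2$ therefore have expected total mass at most

$$Ts\,2^{H_2(\theta)k}\,2^{-(1-\theta)(d+k)}\le s\,2^{-\delta(d+k)/2}=o(1).$$

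In a list of $M$ clips, those with $w<1/2$ have total mass at most $M2^{-d}=o(1)$. If $T=M^2$, then $d=k$, and the first estimate covers all $w$ with no bound on the length of the list.

Deleting the exceptional clips thus changes the expected regret by $o(1)$. The full wildcard clip is not exceptional. From now on, every clip in the list satisfies

$$|W\cap B_j|\ge\theta k\quad\text{for all }j.\tag{6}$$

For any $R\subseteq[K]$, let $W(R)$ be the first wildcard set in the list that contains $R$, and let $a(R)$ be its action. No earlier set in the list contains $R$, so

$$i\in W(R)\ \Longrightarrow\ a(R\cup\{i\})=a(R).\tag{7}$$

*Step 2: $s$ actions.* Let action $j$ earn $1$ if $A\cap B_j=\emptyset$, and $0$ otherwise. This is an $s$-rule environment. Its expected optimal reward is $1-(1-f_d)^s=1-o(1)$.

Suppose the list is rewarded at $A$. By Eq. (6), there are at least $\theta k$ elements $i\in W(A)\cap B_{a(A)}$, and none of them lies in $A$. For each, the set $A'=A\cup\{i\}$ determines the pair $(A,i)$. Indeed, $a(A')=a(A)$ by Eq. (7), and $i$ is the only element of $A'\cap B_{a(A')}$.

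There are $\binom K{d+1}$ possible sets $A'$. The expected reward of the list is hence at most

$$\frac{\binom K{d+1}}{\theta k\binom Kd}\le\frac1{\theta L}=o(1).$$

*Step 3: two actions.* Put $s'=\lceil1/f_{d-1}\rceil$, so that $2s'\le s$ for large $K$. Assign $s'$ of the patterns to each action. An action earns $1$ if one of its patterns matches, and $0$ otherwise. This is again an $s$-rule environment.

Pick $i$ uniformly from $A$, and put $R=A\setminus\{i\}$. Given $R$ and the patterns, $i$ is uniform outside $R$.

With probability $e^{-2}+o(1)$, exactly one set $B_j$ of each action is disjoint from $R$. Conditionally on this, the two sets are independent uniform $k$-subsets of $[K]\setminus R$. Their expected intersection is $o(k)$, so with conditional probability $1-o(1)$ they share at most $\theta k/2$ elements.

On this event, let $B$ be the one that belongs to the action $a(R)$, and let $B'$ be the other. By Eq. (6), the set $(W(R)\cap B)\setminus B'$ has at least $\theta k/2$ elements. Suppose $i$ is one of them. By Eq. (7), the list plays $a(R)$ at $A$ and earns $0$, while the other action earns $1$. Moreover, $A\cap B=\{i\}$. For large $K$, all of this happens with probability at least $\theta k/(15K)$.

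Let $E$ be the event that the list has regret $1$ at $A$. Let $U$ be the number of the $2s'$ sets $B_j$ with $|A\cap B_j|=1$. Given $A$ and the patterns, at most $U$ of the $d$ choices of $i$ can be as above. Therefore

$$\mathbb E[U\mathbf 1_E]\ge\theta L/15 .$$

Given $A$, the variable $U$ is binomial with mean

$$2s'\,\frac{dk\,f_{d-1}}{K-d+1}=(2+o(1))L .$$

So $\mathbb EU^2\le5L^2$ for large $K$, and the Cauchy–Schwarz inequality gives $\Pr(E)\ge\theta^2/1125$. Allowing for Step 1, we may take $c(\kappa)=\theta^2/1200$. ∎

Infinitely many colors are not essential. With $Q$ equally likely nonzero colors, the clips of a list that fix a nonzero value have total mass at most $M/Q$. The proof for $M$-clip networks goes through whenever $Q/M\to\infty$.

## Discussion

Melnikov *et al.* anticipated a trade-off between the generality of an agent and the size of its generalization space. For reward-independent creation and a single walk, in the range of Theorem 1, that trade-off is $\log_2M\cdot\log_2(T/M)=K\ln s$.

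The space can be much smaller than the set of all patterns because it need not contain the rules themselves. It is enough that it contains more specific clips which together cover each rule on most of the percepts that occur. Specific clips are easier to find, but more of them must be stored. Equation (2) fixes the rate of exchange between these two costs.

Comparison of percepts is enough to reach the threshold when $\ln M=o(\sqrt K)$. The slowness in Proposition 3 comes from the uniform walk through untested clips, which discards most of the percept before experience can act on it. The comparison agent avoids this by entering tested clips directly and deleting the others.

The lower bound does not cover majority voting over many walks, and its hard environment uses categories with many values. It also leaves open what can be gained when rewards steer creation, as when new percepts are compared with clips that survived earlier trials. If each candidate depends on at most $b$ reward-dependent bits, the bound applies with $2^bT$ in place of $T$.

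The upper bounds concern the final policy in a stationary environment with immediate rewards. We do not know whether comparisons alone attain the exact constant once $\ln M$ is of order $\sqrt K$ or larger.
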